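# Dimension Thresholds for the Calibration of Segmentation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration guarantees for segmentation models are stated for binned scores. This follows classification, where unbinned scores can be neither recalibrated nor tested without assumptions on the labels. We ask whether that obstruction exists in segmentation. A $d$-dimensional image with $p$ scores per pixel traces a surface in score space, and the surfaces of independent images can intersect. For Lipschitz score maps in general position and arbitrary masks, we prove that unbinned recalibration is possible if and only if $p\le d$, and that calibration is testable if and only if $p\le 2d$. For $p>d$, the minimax risk for estimating the calibration error converges to the error of a best polynomial approximation of degree $\lfloor p/(p-d)\rfloor$. Beyond the thresholds, we determine how the required number of images grows with the perimeter of the masks.

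## 1 Introduction

A segmentation model is calibrated if the confidence it assigns to a pixel equals the probability that the pixel is foreground. The usual way to measure or enforce this is to group confidences into bins (Zadrozny & Elkan, 2001). Binning discards information, and it hides errors that cancel within a bin (Kumar et al., 2019).

In classification this loss is unavoidable. Injective calibrators admit no distribution-free guarantee (Gupta et al., 2020). Calibration of a continuous score is untestable (D. Lee et al., 2023), as is conditional independence given a continuous variable (Shah & Peters, 2020). Positive results fall into three groups. The first *changes the score*, by binning (Gupta & Ramdas, 2021) or by adding noise (Ciosek et al., 2025). The second *assumes regularity* of the calibration function, such as Hölder continuity (D. Lee et al., 2023) or bounded variation (Ciosek et al., 2025). The third uses *repeated labels* at the same input (Y. Lee & Barber, 2021; Y. Lee et al., 2023). With $k$ labels per input, one can learn $k$ moments of the conditional probability (Tian et al., 2017; Ahdritz et al., 2025).

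Viti & Holler (2026) extend the binning guarantees to segmentation. They treat pixels as dependent data points, controlled by a coupling matrix. They also assume that a label is independent of the bins of other pixels, given its own bin. This raises two questions. Does segmentation need the bins? And can the unbinned version of their assumption be tested?

Let $\Omega=[0,1]^d$ with $d\ge1$. An image provides a score map $F:\Omega\to[0,1]^p$ and a measurable mask $Y:\Omega\to\{0,1\}$. The first coordinate $f$ of $F$ is the reported confidence. Binary segmentation has $p=1$. Further coordinates may be the probabilities of other classes or the confidences at nearby pixels. For an independent uniform point $U\in\Omega$, set
$$Z=F(U),\qquad \pi(t)=\mathbb E[Y(U)\mid Z=t],\qquad \mathrm{CE}=\mathbb E|\pi(Z)-Z_1|.$$

Fix the law $Q$ of $F$. For $\ell\in[1,\infty]$, let $\mathcal P_\ell$ consist of all laws of $(F,Y)$ with $F\sim Q$ and $\mathbb E\,\mathrm{Per}(Y)\le\ell$, where $\mathrm{Per}$ is the perimeter inside $\Omega$. In particular, $\mathcal P_\infty$ places no restriction on the labels. We observe $N$ independent copies $(F_i,Y_i)$, and procedures may depend on $Q$ and $\ell$.

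**Definition 1.1** (Recalibration risk). With the infimum over all data-dependent maps $\hat\pi:[0,1]^p\to[0,1]$, and with $Z$ taken from a new image,
$$R_{\rm cal}(N,\ell)=\inf_{\hat\pi}\sup_{\mathcal P_\ell}\mathbb E|\hat\pi(Z)-\pi(Z)|.$$

**Definition 1.2** (Estimation risk). For a continuous function $\phi$ on $[0,1]^p\times[0,1]$, let $T_\phi=\mathbb E\,\phi(Z,\pi(Z))$ and
$$R_\phi(N,\ell)=\inf_{\hat T}\sup_{\mathcal P_\ell}\mathbb E|\hat T-T_\phi|.$$

By Jensen's inequality, the loss in Definition 1.1 bounds the calibration error of the predictor $\hat\pi\circ F$, with equality for injective $\hat\pi$. In Definition 1.2, the choice $\phi(t,u)=|u-t_1|$ gives $T_\phi=\mathrm{CE}$.

Our tools have several sources. Continuously observed processes allow parametric rates in nonparametric estimation (Castellana & Leadbetter, 1986; Bosq, 1997), an effect related to occupation densities (Geman & Horowitz, 1980). This is the closest precedent for our results when $p\le d$. Overlaps of independent sets are studied through intersection local times (Geman et al., 1984) and integral geometry (Schneider & Weil, 2008). Our regularity lemma adapts velocity averaging from kinetic theory (Golse et al., 1988). Lower bounds by moment matching go back to Lepski et al. (1999); see also Cai & Low (2011).

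**Our contribution.** Where the score surfaces of $k$ images meet, we observe $k$ independent labels at the same score. For $p>d$, generic surfaces can meet $K=\lfloor p/(p-d)\rfloor$ at a time and no more. We show that this number determines the limiting minimax risk of every $T_\phi$, including the constant. The thresholds $p\le d$ and $p\le2d$ follow, together with sharp exponents in the perimeter. In planar images, for example, conditional independence can be tested against three other pixels but not against four. We assume nothing about the dependence among labels or the smoothness of $\pi$. To our knowledge, these thresholds and the risk formula are new.

Section 2 states the main theorem. Section 3 treats recalibration and testing, and Section 4 gives explicit finite-sample rates. All proofs are in Appendix A.

## 2 Minimax Risk under Intersecting Score Maps

Throughout Sections 2 and 3 we make one assumption, which concerns the scores only.

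**Assumption 2.1** (General position). For some constant $L$, the map $F$ is almost surely $L$-Lipschitz. The pair $(F(U),DF(U))$ has a bounded density on $\mathbb R^p\times\mathbb R^{p\times d}$.

This holds when $F$ is the multilinear upsampling of a finite array of scores with a bounded joint density (Appendix A.1).

Let $m$ be the density of $Z$, and let $\rho=\pi m$. For dyadic $h\in\{1,\frac12,\frac14,\dots\}$, split $[0,1]^p$ into cubic bins $b$ of side $h$. Let $\Pi_h$ be the operator that averages over the cubes of this grid. Write $m(b)=\int_bm$ and
$$\mu_i(b)=\int_\Omega \mathbf 1\{F_i(x)\in b\}\,dx,\qquad \nu_i(b)=\int_\Omega Y_i(x)\mathbf 1\{F_i(x)\in b\}\,dx.$$

### 2.1 Overlap of independent images

Define the normalized overlap of $k$ images and an associated exponent by
$$W_k=h^{-(k-1)p}\sum_b\prod_{i=1}^k\mu_i(b),\qquad a_k=\Big(p-d-\frac pk\Big)_+ .$$
The exponents increase to $a_\infty=(p-d)_+$. For $p>d$, we have $a_k=0$ exactly when $k\le K$.

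**Lemma 2.2** (Overlap bound). *For every $k\ge1$ and $\varepsilon>0$ there is $M$ such that, for all $h$,*
$$\mathbb E\big[W_k\mathbf 1\{W_k>Mh^{-ka_k}\}\big]\le\varepsilon,\qquad \mathbb E\sum_b\big(\mu_1(b)-Mh^{\min(p,d)}\big)_+\le\varepsilon .$$

The lemma includes the critical case $k(p-d)=p$, in which generic surfaces meet only at isolated points.

### 2.2 The perimeter and the function $\rho$

We next control the bias of binning. For a function $u$ on $\Omega$, let
$$\omega_u(\tau)=\sup_{|s|\le\tau}\int_{\Omega\cap(\Omega-s)}|u(x+s)-u(x)|\,dx.$$
For every mask, $\omega_Y(\tau)\to0$ as $\tau\to0$. The standard difference-quotient characterization of bounded variation gives
$$\omega_Y(\tau)\le\tau\,\mathrm{Per}(Y),\qquad \mathrm{Per}(Y)\le d\liminf_{\tau\to0}\omega_Y(\tau)/\tau. \tag{1}$$

**Lemma 2.3** (Regularity in score space). *For every $\varepsilon>0$ there is $\delta\in(0,1)$, depending only on $\varepsilon$ and $Q$, with the following property. For every law in $\mathcal P_\infty$ and every $\tau\in(0,1]$,*
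$$\mathbb E\,\omega_Y(\tau)\le\delta\ \text{ and }\ h\le\delta\tau\quad\Longrightarrow\quad\|\rho-\Pi_h\rho\|_2\le\varepsilon .$$

A single mask is regular only along its own surface. The surfaces point in many directions, however, so their average is regular in every direction. An observable property of the masks therefore replaces a smoothness assumption on $\pi$.

### 2.3 Main Theorem

Define the mean error of best polynomial approximation,
$$\mathcal E_k(\phi)=\int\min_{\deg P\le k}\ \max_{0\le u\le1}|\phi(t,u)-P(u)|\ m(t)\,dt .$$
Limits below are taken along arbitrary sequences $(N,\ell)$. We allow $\ell=\infty$, with the convention $\infty^0=1$.

**Theorem 2.4** (Exact limiting risk). *Let $k\ge1$.*

*(i) If $N/\ell^{a_k}\to\infty$, then $\limsup R_\phi(N,\ell)\le\mathcal E_k(\phi)$.*

*(ii) If $N/\ell^{a_{k+1}}\to0$, then $\liminf R_\phi(N,\ell)\ge\mathcal E_k(\phi)$.*

*In particular, for unrestricted masks,*
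$$\boxed{\ \lim_{N\to\infty}R_\phi(N,\infty)=\begin{cases}0,&p\le d,\\ \mathcal E_{\lfloor p/(p-d)\rfloor}(\phi),&p>d.\end{cases}}$$

For the calibration error, every $\mathcal E_k$ is positive and $\mathcal E_1=\mathbb E[Z_1(1-Z_1)]$. Thus CE is uniformly estimable exactly when $p\le d$. For the squared error $\phi(t,u)=(u-t_1)^2$, the limiting risk is $0$ if $p\le2d$ and $1/8$ otherwise.

The theorem also describes finite perimeters. Let $N\asymp\ell^a$ with $0<a<p-d$, and suppose $p/(p-d-a)$ is not an integer. As $\ell\to\infty$, the risk tends to $\mathcal E_{\lfloor p/(p-d-a)\rfloor}(\phi)$. It therefore falls in steps as $a$ grows, and $\ell^a$ images act like $a$ additional image dimensions.

## 3 Calibration Guarantees

### 3.1 Binning scheme

Split the data into a set $\mathcal D_{\rm bin}$ of $\lfloor N/2\rfloor$ images and a set $\mathcal D_{\rm cal}$ of the remaining $n$. Fix $\delta\in(0,1)$.

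- If $\ell<\infty$, let $\tau=\delta/\ell$.
- If $\ell=\infty$, let $\tau\le1$ be the largest dyadic number with $\omega_{Y_i}(\tau)\le\delta/2$ for all masks in $\mathcal D_{\rm bin}$.

Let $h$ be the largest dyadic number not exceeding $\delta\tau$. When the relevant exponent $a_k$ is zero, we always use the second rule, which is allowed because $\mathcal P_\ell\subset\mathcal P_\infty$. Consequently, $N/\ell^{a_k}\to\infty$ implies $h^{-a_k}/n\to0$ for fixed $\delta$.

**Lemma 3.1** (Choice of mesh). *For every $\varepsilon>0$, all sufficiently small $\delta$, every $\ell$ and every law in $\mathcal P_\ell$, we have $\|\rho-\Pi_h\rho\|_2\le\varepsilon$ with probability at least $1-4/(\delta N)$.*

### 3.2 Calibrator and test

Let $\bar\mu$ and $\bar\nu$ be the averages of $\mu_i$ and $\nu_i$ over $\mathcal D_{\rm cal}$. Let $e_i(b)=\int_\Omega(Y_i-f_i)\mathbf 1\{F_i\in b\}\,dx$. With $0/0=0$, define
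$$\hat\pi_b=\frac{\bar\nu(b)}{\bar\mu(b)},\qquad \hat\Delta=\frac{h^{-p}}{n(n-1)}\sum_{i\ne j}\sum_be_i(b)e_j(b). \tag{2}$$
The first is histogram binning, possibly with far more bins than images. The second resembles the debiased statistic of D. Lee et al. (2023), but pairs only pixels from different images. Its mean is
$$\Delta_h=\|\Pi_h(\rho-t_1m)\|_2^2 .$$
By Cauchy–Schwarz, $\sqrt{\Delta_h}$ bounds the binned calibration error $\|\Pi_h(\rho-t_1m)\|_1$.

### 3.3 Threshold Theorems

**Theorem 3.2** (Recalibration). *If $N/\ell^{(p-d)_+}\to\infty$, then $R_{\rm cal}(N,\ell)\to0$. If $N/\ell^{(p-d)_+}\to0$, then $R_{\rm cal}(N,\ell)\to1/2$.*

The value $1/2$ is the risk of ignoring the data. For testing, we use the minimax sum of the two error probabilities over $\mathcal P_\ell$, which we call the *testing risk*.

**Theorem 3.3** (Testing calibration). *Fix $0<\varepsilon_0<2\mathbb E[Z_1(1-Z_1)]$. The testing risk for $\mathrm{CE}=0$ against $\mathrm{CE}\ge\varepsilon_0$ tends to $0$ if $N/\ell^{(p/2-d)_+}\to\infty$. It tends to $1$ if $N/\ell^{(p/2-d)_+}\to0$.*

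Now let $\pi_1(Z_1)=\mathbb E[Y(U)\mid Z_1]$ and $\mathrm{CI}=\mathbb E(\pi(Z)-\pi_1(Z_1))^2$. This quantity vanishes exactly when the label is independent of $Z_2,\dots,Z_p$ given $Z_1$.

**Theorem 3.4** (Testing conditional independence). *For $p\ge2$ and $0<\varepsilon_0<1/4$, both conclusions of Theorem 3.3 hold for testing $\mathrm{CI}=0$ against $\mathrm{CI}\ge\varepsilon_0$.*

For $F(x)=(f(x),f(x+v_1),\dots,f(x+v_r))$, the hypothesis $\mathrm{CI}=0$ is an unbinned version of the assumption of Viti & Holler (2026), restricted to $r$ offsets. Under Assumption 2.1, it is testable over all masks exactly when $r\le2d-1$.

Table 1 summarizes the planar case. A model with $c$ classes has $p=c-1$. The calibration of a class, given the whole probability vector, can therefore be repaired for up to three classes and tested for up to five.

| $p$ | Limiting risk for CE, $\ell=\infty$ | Images needed to test | Images needed to recalibrate |
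|---|---|---|---|
| $1,2$ | $0$ | $1$ | $1$ |
| $3$ | $\mathcal E_3$ | $1$ | $\ell$ |
| $4$ | $\mathcal E_2$ | $1$ | $\ell^2$ |
| $\ge5$ | $\mathbb E[Z_1(1-Z_1)]$ | $\ell^{p/2-2}$ | $\ell^{p-2}$ |

*Table 1: The case $d=2$. The last two columns give the order in $\ell$ at fixed accuracy.*

## 4 Finite-sample Bounds

For explicit rates, we replace Assumption 2.1 by a condition of Castellana–Leadbetter type:
$$\text{for all }x\ne y,\text{ the pair }(F(x),F(y))\text{ has a density bounded by }\kappa|x-y|^{-p}. \tag{3}$$
The upsampling example satisfies this condition too. Let $\Gamma_q(h)$ equal $1$, $\log(2/h)$ or $h^{q-p}$ according as $p<q$, $p=q$ or $p>q$. Write $\pi_b=\mathbb E[Y(U)\mid Z\in b]$.

**Theorem 4.1** (Explicit rates). *Assume (3), and fix $h$ and $n\ge2$. There is $C=C(\kappa,p,d)$ such that, for every law of the masks, with probability at least $1-\alpha$,*
$$\sum_bm(b)|\hat\pi_b-\pi_b|\le C\sqrt{\frac{\Gamma_d(h)}n}+\sqrt{\frac{8\log(1/\alpha)}n}.$$
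*Moreover,*
$$\mathbb E\Big|\sqrt{\hat\Delta_+}-\sqrt{\Delta_h}\Big|\le C\,\frac{\Gamma_{2d}(h)^{1/4}}{\sqrt n}.$$
*Both bounds also hold if $\Omega$ is replaced by a regular pixel grid of spacing at most $h$, and integrals over $\Omega$ by averages.*

In binary planar segmentation, histogram binning thus has error $O(n^{-1/2})$ regardless of the number of bins. No coupling matrix or conditional independence assumption is needed.

## 5 Conclusions and Limitations

Whether a segmentation model needs bins depends on how many score surfaces can meet. If any number can meet, the calibration function can be learned. If at least two can meet, calibration can be tested. If exactly $K$ can meet, the learnable functionals $T_\phi$ are those that are polynomial of degree at most $K$ in $\pi$.

The results have three main limitations. First, they require nondegenerate score maps. Spatially constant scores bring back the classification problem, and the constants can be large for nearly saturated networks. We have not measured them on data. Second, Sections 2 and 3 concern the interpolated map on a continuous domain, and their procedures use $Q$. The calibrator and the calibration test use it only to choose $\delta$, while the general estimator also uses $m$. Third, we control the average error at a random pixel, rather than the worst bin at a prescribed pixel. We also leave open whether the logarithms in Theorem 4.1 are necessary.

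## References

- G. Ahdritz, A. Gollakota, P. Gopalan, C. Peale, U. Wieder (2025). Provable uncertainty decomposition via higher-order calibration. arXiv:2412.18808.
- D. Bosq (1997). Parametric rates of nonparametric estimators and predictors for continuous time processes. *Ann. Statist.* 25.
- T. Cai, M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- J. Castellana, M. Leadbetter (1986). On smoothed probability density estimation for stationary processes. *Stochastic Process. Appl.* 21.
- K. Ciosek et al. (2025). Measuring uncertainty calibration. arXiv:2512.13872.
- D. Geman, J. Horowitz (1980). Occupation densities. *Ann. Probab.* 8.
- D. Geman, J. Horowitz, J. Rosen (1984). A local time analysis of intersections of Brownian paths in the plane. *Ann. Probab.* 12.
- F. Golse, P.-L. Lions, B. Perthame, R. Sentis (1988). Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.* 76.
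- C. Gupta, A. Podkopaev, A. Ramdas (2020). Distribution-free binary classification: prediction sets, confidence intervals and calibration. *NeurIPS*.
- C. Gupta, A. Ramdas (2021). Distribution-free calibration guarantees for histogram binning without sample splitting. *ICML*.
- W. Hoeffding (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.
- A. Kumar, P. Liang, T. Ma (2019). Verified uncertainty calibration. *NeurIPS*.
- D. Lee, X. Huang, H. Hassani, E. Dobriban (2023). T-Cal: An optimal test for the calibration of predictive models. *JMLR* 24.
- Y. Lee, R. Barber (2021). Distribution-free inference for regression: discrete, continuous, and in between. *NeurIPS*.
- Y. Lee, R. Barber, R. Willett (2023). Distribution-free inference with hierarchical data. arXiv:2306.06342.
- O. Lepski, A. Nemirovski, V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
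- R. Schneider, W. Weil (2008). *Stochastic and Integral Geometry*. Springer.
- R. Shah, J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.
- K. Tian, W. Kong, G. Valiant (2017). Learning populations of parameters. *NeurIPS*.
- B. Viti, M. Holler (2026). Finite-sample calibration guarantees for binary segmentation. arXiv:2611.09120.
- B. Zadrozny, C. Elkan (2001). Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers. *ICML*.

## A Proofs

Constants $C$ do not depend on $N$, $\ell$, $h$ or the law of the masks. Under Assumption 2.1, the pair $(F(U),DF(U))$ has bounded support, so all its marginals have bounded densities. In particular, $m(b)\le Ch^p$. We often use that $\|\cdot\|_1\le\|\cdot\|_2$ on $[0,1]^p$.

### A.1 Upsampled score arrays

A linear map with a bounded right inverse sends a bounded, compactly supported density to a bounded density. This follows by integrating over its fibres.

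Multilinear interpolation reproduces affine functions. Sampling an affine function at the nodes therefore gives right inverses for the maps from the array to
$$(F(x),DF(x))\qquad\text{and}\qquad\Big(F(x),\frac{F(y)-F(x)}{|y-x|}\Big).$$
Their norms are bounded uniformly in $x$ and $y$. Bounded node values give a Lipschitz constant. Hence Assumption 2.1 and (3) hold.

Applied cell by cell, the same argument gives Assumption 2.1 for $(f(x),f(x+v_1),\dots,f(x+v_r))$. Here $f$ is upsampled on a larger domain, and the offsets are such that the cells containing these $r+1$ points share no node.

### A.2 Proof of Lemma 2.2

Since $W_1=1$, take $k\ge2$. Put $q=\min(kd,(k-1)p)$, so that $(k-1)p-q=ka_k$. On $\Omega^k$, define
$$G(x)=\big(F_i(x_i)-F_k(x_k)\big)_{i<k}.$$
Its derivative is $\mathbf As=(A_is_i-A_ks_k)_{i<k}$, where $A_i=DF_i(x_i)$.

*Generic rank.* Some choice of $A_1,\dots,A_k$ gives $\mathbf A$ rank $q$. If $p\le d$, take all $A_i$ surjective. If $p>d$, take each $A_i$ injective, with range a coordinate subspace. Choose the $p-d$ coordinates omitted by each so that together they cover $\min(p,k(p-d))$ coordinates. The kernel of $\mathbf A$ is isomorphic to the intersection of the ranges, which has dimension $(p-k(p-d))_+=kd-q$.

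Thus some fixed $q\times q$ submatrix $\mathbf A'$ has a determinant that is a nonzero polynomial in the $A_i$. It is invertible for Lebesgue-almost every $(A_1,\dots,A_k)$.

*Good points.* Fix $\eta>0$ and an integer $r\ge1$. Call $x\in\Omega^k$ good if the derivatives $A_i$ exist and:

- (a) $|\mathbf A's|\ge\eta|s|$ for all $s\in\mathbb R^q$;
- (b) $|F_i(y)-F_i(x_i)-A_i(y-x_i)|\le\frac{\eta}{4k}|y-x_i|$ for all $i$ and all $y\in\Omega$ with $|y-x_i|_\infty\le1/r$.

Let $S$ be the set of $x$ for which all $F_i(x_i)$ lie in a common bin. Then $W_k=h^{-(k-1)p}|S|$, and $|G|\le Ch$ on $S$.

Cut $\Omega^k$ into $r^{kd}$ cubes of side $1/r$. Slice each cube by fixing the $kd-q$ coordinates that are not columns of $\mathbf A'$. By (a) and (b), two good points $x,x'\in S$ in the same slice satisfy
$$\tfrac\eta2|x-x'|\le|G(x)-G(x')|\le Ch .$$
By Fubini's theorem, the good part of $S$ has volume at most $M'h^q$, where $M'=r^{kd}(C/\eta)^q$. It contributes at most $M'h^{-ka_k}$ to $W_k$.

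*Bad points.* Let $W'$ be the remaining contribution. Let $B_\eta$ be the set of tuples with $\|A_i\|\le L$ that violate (a). Independence and the density bounds give
$$\mathbb EW'\le Ch^{-(k-1)p}\,h^{-p}\,h^{kp}\,|B_\eta|+C\,\mathbb P\big((F,U)\text{ violates (b)}\big).$$
The powers of $h$ cancel, and $|B_\eta|\to0$ as $\eta\to0$. For fixed $\eta$, the last term tends to zero as $r\to\infty$, by Rademacher's theorem. Choose $\eta$ and then $r$ so that $\mathbb EW'\le\varepsilon/2$. On the event $W_k>2M'h^{-ka_k}$ we have $W_k\le2W'$, which proves the first claim.

For the second claim, repeat the slicing argument with one image, $G=F_1$ and $q=\min(p,d)$. The good points mapped into any given bin have volume at most $M'h^q$. The expected volume of all bad points can be made at most $\varepsilon$. ∎

### A.3 Proof of Lemma 2.3

Let $\rho_{>R}$ be the part of $\rho$ with frequencies $|\xi|>R$. We bound its norm by duality. Take $\psi$ with $\|\psi\|_2=1$ and $\hat\psi\in C_c^\infty(\{|\xi|>R\})$, and recall that $\int\psi\rho=\mathbb E\int_\Omega Y\psi(F)$.

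Fix $\eta\in(0,1)$. Let $V_1,\dots,V_J$ be the cubes of a grid of side $\eta^2$ that meet the ball $\{|v|\le L\}\subset\mathbb R^p$, and let $v_j$ be their centres. Define $\psi_j$ and $\zeta_j$ by
$$\hat\psi_j=\hat\psi\,\mathbf 1\{|v_j\cdot\xi|\le\eta|\xi|\},\qquad \hat\zeta_j=\frac{\hat\psi}{\mathrm i\,v_j\cdot\xi}\,\mathbf 1\{|v_j\cdot\xi|>\eta|\xi|\}.$$
These functions are smooth, and
$$\psi=\psi_j+v_j\cdot\nabla\zeta_j,\qquad\|\nabla\zeta_j\|_2\le\frac1\eta,\qquad\|\zeta_j\|_2\le\frac1{\eta R}.$$
For each $\xi\neq0$, the cubes with $|v_j\cdot\xi|\le\eta|\xi|$ lie in a bounded slab of width $C\eta$. Plancherel's theorem therefore gives $\sum_j|V_j|\,\|\psi_j\|_2^2\le C\eta$.

Put $\chi_j=\mathbf 1\{\partial_1F\in V_j\}$, $u_j=Y\chi_j$ and $z_j=\zeta_j\circ F$. By the chain rule,
$$\int\psi\rho=\sum_j\mathbb E\!\int_\Omega u_j\psi_j(F)+\sum_j\mathbb E\!\int_\Omega u_j(v_j-\partial_1F)\cdot\nabla\zeta_j(F)+\sum_j\mathbb E\!\int_\Omega u_j\,\partial_1z_j .$$
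The $\chi_j$ have disjoint supports, and $\mathbb E\int_\Omega\chi_j|g(F)|^2\le C|V_j|\,\|g\|_2^2$ for every $g$. By Cauchy–Schwarz, the first sum is at most $C\sqrt\eta$ in absolute value. The second is at most $C\eta^2\cdot\eta^{-1}$.

For the third sum, let $\|\cdot\|$ be the norm of $L^2(\mathbb P\otimes dx)$. Then $\|z_j\|\le C/(\eta R)$ and $\|\partial_1z_j\|\le C/\eta$. Let $0<\sigma<\tau$, let $\mathbf e$ be the first coordinate vector, and let $\Omega'=\{x\in\Omega:x_1\le1-\sigma\}$.

Let $\tilde u_j$ be the average of $(u_j\mathbf 1_{\Omega'})(\cdot-s\mathbf e)$ over $s\in[0,\sigma]$. Then
$$\int_\Omega\tilde u_j\,\partial_1z_j=\frac1\sigma\int_{\Omega'}u_j(x)\big(z_j(x+\sigma\mathbf e)-z_j(x)\big)\,dx,$$
whose expectation is at most $2\|z_j\|/\sigma$ in absolute value. Since $\omega_{u_j}\le\omega_Y+\omega_{\chi_j}$, we also have
$$\|u_j-\tilde u_j\|^2\le\sigma+\mathbb E\,\omega_{u_j}(\sigma)\le\delta+\beta(\sigma),\qquad \beta(\sigma):=\sigma+\max_j\mathbb E\,\omega_{\chi_j}(\sigma).$$
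The increasing function $\beta$ depends only on $Q$ and $\eta$. It tends to zero as $\sigma\to0$, by dominated convergence.

Choose $\sigma=\delta^{1/3}\tau$ and $R=\delta^{-2/3}/\tau$. Collecting the three bounds gives
$$\|\rho_{>R}\|_2\le C\sqrt\eta+\frac{CJ}\eta\Big(\delta^{1/3}+\sqrt{\delta+\beta(\delta^{1/3})}\Big).$$
For the low frequencies, Poincaré's inequality on each cube gives
$$\|(I-\Pi_h)(\rho-\rho_{>R})\|_2\le ChR\,\|\rho\|_2\le C\delta^{1/3}.$$
Since $I-\Pi_h$ is a contraction, it suffices to choose $\eta$ small and then $\delta$ small. ∎

### A.4 Proof of Lemma 3.1

By Lemma 2.3, it suffices to check that $\mathbb E\,\omega_Y(\tau)\le\delta$ for the chosen $\tau$. Under the first rule, this follows from (1).

Under the second rule, let $\tau_i$ be the largest dyadic number admissible for the mask $Y_i$, so that $\tau=\min_i\tau_i$. For a new mask $Y_0$, exchangeability gives $\mathbb P(\tau_0<\tau)\le2/N$. By Markov's inequality, $\mathbb P(\tau_0<\tau\mid\tau)\le\delta/2$ except with probability $4/(\delta N)$. When this holds, $\mathbb E[\omega_{Y_0}(\tau)\mid\tau]\le\delta$, because $\omega_{Y_0}\le1$. ∎

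### A.5 A bound for U-statistics

For a symmetric function $H$ of $j$ images, let $\hat H$ be its average over all $j$-element subsets of $n\ge j$ images. The variance formula of Hoeffding (1948) implies
$$\operatorname{Var}\hat H\le C_j\sum_{s=1}^jn^{-s}\,\mathbb E\big(\mathbb E[H\mid\text{images }1,\dots,s]\big)^2. \tag{4}$$

**Lemma A.1.** *For every $j$ and $\varepsilon>0$ there is $M$ such that, whenever $|H|\le W_j$ and $h^{-a_j}\le n$,*
$$\mathbb E|\hat H-\mathbb EH|\le\varepsilon+M\sqrt{h^{-a_j}/n}.$$

*Proof.* For nonempty $S\subset\{1,\dots,j\}$, let $W_S$ be the overlap of the images in $S$. Since $m(b)\le Ch^p$, we have $\mathbb E[W_j\mid\text{images in }S]\le CW_S$.

Let $H'=H$ if $W_S\le M_0h^{-|S|a_{|S|}}$ for every $S$, and let $H'=0$ otherwise. Then
$$\mathbb E|H-H'|\le C\sum_S\mathbb E\big[W_S\mathbf 1\{W_S>M_0h^{-|S|a_{|S|}}\}\big],$$
which is at most $\varepsilon/2$ for large $M_0$, by Lemma 2.2. Replacing $H$ by $H'$ therefore changes $\mathbb E|\hat H-\mathbb EH|$ by at most $\varepsilon$.

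Given the first $s$ images, the conditional mean of $|H'|$ is at most $C\min(W_s,M_0h^{-sa_s})$. Since $\mathbb EW_s\le C$ and $a_s\le a_j$, its second moment is at most $CM_0h^{-sa_j}$. By (4), $\operatorname{Var}\hat H'\le CM_0h^{-a_j}/n$. ∎

### A.6 Two estimates for the lower bounds

All our lower bounds concern the case $p>d$ and $\ell\to\infty$. We may take $\ell$ finite, replacing an infinite value by a sufficiently large finite one.

*Perimeter.* Let $A$ be a union of axis-parallel boxes, at most one in each bin, chosen independently of $F$. Let $Y=\mathbf 1_A\circ F$. If $Y(x+s)\ne Y(x)$ with $|s|\le\tau\le h$, then $F(x)$ lies within $L\tau$ of the boundary of a box. This neighbourhood has volume at most $C\tau/h$, so $\mathbb E\,\omega_Y(\tau)\le C\tau/h$.

By (1) and Fatou's lemma, $\mathbb E\,\mathrm{Per}(Y)\le C/h$. In all lower bounds, we fix a dyadic $h\asymp1/\ell$ for which these laws belong to $\mathcal P_\ell$.

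*Visits.* Say that an image visits $b$ if $F(x_0)\in b$ for some $x_0$. In that case, the set $\{x\in\Omega:|x-x_0|_\infty\le h\}$, of volume at least $h^d$, is mapped within distance $Ch$ of $b$. This neighbourhood has $m$-measure at most $Ch^p$. Hence
$$\mathbb P(\text{an image visits }b)\le Ch^{p-d}. \tag{5}$$
When $a_{k+1}>0$, a union bound gives
$$\mathbb P(\text{some bin is visited by }k+1\text{ images})\le h^{-p}(CNh^{p-d})^{k+1}=(CNh^{a_{k+1}})^{k+1}. \tag{6}$$

### A.7 Proof of Theorem 2.4

Both $R_\phi$ and $\mathcal E_k(\phi)$ are 1-Lipschitz in $\phi$ for the supremum norm. By uniform continuity, we may therefore assume that $t\mapsto\phi(t,\cdot)$ is constant on the cells of a fixed dyadic grid.

*Upper bound.* Let $\sum_{j=0}^kc_j(t)u^j$ be a best approximation of $\phi(t,\cdot)$. The $c_j$ are bounded step functions, and
$$\Big|T_\phi-\sum_{j=0}^k\int c_j\pi^jm\Big|\le\mathcal E_k(\phi).$$
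The term $j=0$ is known. For $j\ge1$ and $\gamma>0$, put $g_j=c_jm^{1-j}\mathbf 1\{m\ge\gamma\}$. This function is bounded, and
$$\Big|\int c_j\pi^jm-\int g_j\rho^j\Big|\le C\int_{\{m<\gamma\}}m\le C\gamma .$$

Choose $h$ as in Section 3.1, and let $g_{j,b}$ be the average of $g_j$ over $b$. Define
$$H_j=h^{-(j-1)p}\sum_bg_{j,b}\prod_{i=1}^j\nu_i(b).$$
Given $h$, we have $|H_j|\le\|g_j\|_\infty W_j$ and $\mathbb EH_j=\int g_j(\Pi_h\rho)^j$. On the event in Lemma 3.1, this mean is within $C_\gamma\varepsilon$ of $\int g_j\rho^j$.

Estimate $T_\phi$ by $\int c_0m+\sum_{j\ge1}\hat H_j$, computed on $\mathcal D_{\rm cal}$ and clipped to $[-\|\phi\|_\infty,\|\phi\|_\infty]$. Since $h^{-a_j}/n\le h^{-a_k}/n\to0$, Lemma A.1 bounds its risk, uniformly over $\mathcal P_\ell$, by
$$\mathcal E_k(\phi)+C\gamma+C_\gamma\varepsilon+o(1).$$
Let $\varepsilon\to0$ and then $\gamma\to0$.

*Lower bound.* Take $h$ as in A.6. Eventually $\phi(t,\cdot)$ equals a single function $\phi_b$ on each bin. Let $E_b$ be its uniform distance from the polynomials of degree at most $k$.

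If $E_b>0$, the Hahn–Banach and Riesz theorems give a signed measure of norm one on $[0,1]$ that annihilates these polynomials and integrates $\phi_b$ to $E_b$. Twice its positive and negative parts are probability measures $\lambda^1_b$ and $\lambda^0_b$. Their first $k$ moments agree, and
$$\int\phi_b\,d\lambda_b^1-\int\phi_b\,d\lambda_b^0=2E_b .$$
If $E_b=0$, take any two equal probability measures.

Under prior $\iota\in\{0,1\}$, draw independent $\theta_b\sim\lambda_b^\iota$. Given $\theta$, draw independent $\xi_{i,b}\sim\mathrm{Bernoulli}(\theta_b)$, independently of the score maps. Set $Y_i(x)=\xi_{i,b}$ whenever $F_i(x)\in b$. For each $\theta$, this defines a law in $\mathcal P_\ell$ with $\pi=\theta_b$ on $b$.

The data depend only on the score maps and on those $\xi_{i,b}$ for which image $i$ visits $b$. The joint law of at most $k$ such variables in one bin depends only on the first $k$ moments of $\theta_b$. The two laws of the data therefore agree, conditionally on the score maps, unless some bin has $k+1$ visitors. By (6), their total variation distance tends to zero.

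Under either prior, $T_\phi=\sum_bm(b)\phi_b(\theta_b)$ has variance at most $Ch^p$. Its two means $T^0$ and $T^1$ differ by $2\mathcal E_k(\phi)$. Integrate the inequality $|\hat T-T^0|+|\hat T-T^1|\ge2\mathcal E_k(\phi)$ against the common part of the two laws of the data. This gives
$$R_\phi(N,\ell)\ge(1-o(1))\,\mathcal E_k(\phi)-Ch^{p/2}.$$

*The limit.* If $p>d$, then $a_K=0<a_{K+1}$, and both parts apply with $k=K$. If $p\le d$, part (i) applies for every $k$, and $\mathcal E_k(\phi)\to0$ by the Weierstrass theorem. ∎

### A.8 Proofs of the Threshold Theorems

**Proof of Theorem 3.2.** Since $\hat\pi_b\bar\mu(b)=\bar\nu(b)$ and $0\le\hat\pi_b\le1$,
$$\sum_bm(b)|\hat\pi_b-\pi_b|\le\sum_b|\bar\mu(b)-\mathbb E\mu_1(b)|+\sum_b|\bar\nu(b)-\mathbb E\nu_1(b)|. \tag{7}$$
Truncate each $\mu_i(b)$ and $\nu_i(b)$ at $Mh^{\min(p,d)}$. By Lemma 2.2 and $\nu_i\le\mu_i$, this changes the expectation of each sum by at most $2\varepsilon$. After truncation, each expectation is at most
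$$\sum_b\sqrt{Mh^{\min(p,d)}m(b)/n}\le\sqrt{Mh^{-a_\infty}/n}\to0 .$$
The bias satisfies
$$\sum_b\int_b|\pi_b-\pi|\,m\le\|m-\Pi_hm\|_1+\|\rho-\Pi_h\rho\|_1 .$$
For small $\delta$, the first term is at most $\varepsilon$ because $h\le\delta$, and Lemma 3.1 controls the second. This proves the first claim.

For the second, use the construction in A.7 with independent fair bits $\theta_b$. By (5), the bin containing $Z$ is visited by a sample image with probability at most $CNh^{p-d}\to0$. If it is not visited, its bit is independent of the data, and the expected loss is $1/2$. The constant map $\hat\pi=1/2$ gives the matching upper bound. ∎

**Proof of Theorem 3.3.** Reject when $\hat\Delta>\varepsilon_0^2/8$. Under the null, $\Delta_h=0$. Under the alternative, for small $\delta$ and on the event in Lemma 3.1,
$$\sqrt{\Delta_h}\ge\mathrm{CE}-\|\rho-\Pi_h\rho\|_1-\|t_1m-\Pi_h(t_1m)\|_1\ge\varepsilon_0/2 .$$
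The kernel of $\hat\Delta$ is bounded in absolute value by $W_2$, and $a_2=(p/2-d)_+$. Lemma A.1 gives $\mathbb E|\hat\Delta-\Delta_h|\to0$ uniformly. Both error probabilities therefore vanish.

For the lower bound, set $Y_i(x)=\mathbf 1\{\xi_{i,b}\le f_i(x)\}$ whenever $F_i(x)\in b$. These masks have the form considered in A.6. If the $\xi_{i,b}$ are independent and uniform on $[0,1]$, then $\pi(t)=t_1$, so the null holds.

For the alternative, draw independent uniform variables $\xi_b$ once, and put $\xi_{i,b}=\xi_b$ for all $i$. Given these variables, $\pi(t)=\mathbf 1\{\xi_b\le t_1\}$ on $b$. Under this prior, CE has mean $2\mathbb E[Z_1(1-Z_1)]$ and variance at most $Ch^p$. Hence $\mathrm{CE}\ge\varepsilon_0$ with probability tending to one.

Given the score maps, the two laws of the data agree unless some bin has two visitors. By (6) with $k=1$, their total variation distance tends to zero. ∎

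**Proof of Theorem 3.4.** We have $\mathrm{CI}=\mathbb E\pi(Z)^2-\mathbb E\pi_1(Z_1)^2$. Apply Theorem 2.4(i) with $k=2$ and $\phi(t,u)=u^2$, once to $F$ and once to $f$. The map $f$ satisfies Assumption 2.1 with $p=1$. Thus CI has a uniformly consistent estimator, which we threshold at $\varepsilon_0/2$.

For the lower bound, use the preceding construction with $1/2$ in place of $f_i(x)$. Under the null, $\pi\equiv1/2$. Under the alternative, the values of $\pi$ on the bins are independent fair bits, and $\mathrm{CI}=\frac14-\mathbb E(\pi_1(Z_1)-\frac12)^2$. The prior mean of the last expectation is
$$\tfrac14\,\mathbb E\sum_b\mathbb P(Z\in b\mid Z_1)^2 .$$
This tends to zero, because for $p\ge2$ the conditional law of $Z$ given $Z_1$ has no atoms. Hence $\mathrm{CI}\ge\varepsilon_0$ with prior probability tending to one, and (6) applies as before. ∎

### A.9 Proof of Theorem 4.1

Applying (3) with $|x-y|\ge1/2$ and integrating out $F(y)$ shows that every $F(x)$ has density at most $C$. Together with (3), this gives, for all $x,y$ and all bins $b,b'$,
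$$\mathbb P\big(F(x)\in b,\ F(y)\in b'\big)\le Ch^{2p}\max(h,|x-y|)^{-p}. \tag{8}$$
Let $D$ and $D'$ be independent copies of the distance between two independent uniform points. For $r\ge h$, we have $\mathbb P(D\le r)\le Cr^d$, both on $\Omega$ and on the pixel grid. Summing over dyadic $r$ gives
$$\mathbb E\max(h,D)^{-p}\le C\,\Gamma_d(h),\qquad\mathbb E\max(h,D,D')^{-p}\le C\,\Gamma_{2d}(h).$$

By (8), $\mathbb E\mu_1(b)^2\le Ch^{2p}\Gamma_d(h)$. There are $h^{-p}$ bins, so the right side of (7) has mean at most $C\sqrt{\Gamma_d(h)/n}$. Replacing one image changes it by at most $4/n$. The bounded differences inequality gives the first claim.

Next, $h^{2p}\,\mathbb EW_2^2$ is the probability that $F_1(x),F_2(x')$ share a bin and $F_1(y),F_2(y')$ share a bin, averaged over $x,y,x',y'$. Condition on the image whose two points are closer together, and apply (8) to the other. This yields $\mathbb EW_2^2\le C\,\Gamma_{2d}(h)$.

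Let $g=\Pi_h(\rho-t_1m)$. Given the first image, the kernel of $\hat\Delta$ has mean $\int_\Omega(Y_1-f_1)g(F_1)$, whose second moment is at most $C\Delta_h$. Put $\gamma=\sqrt{\Gamma_{2d}(h)}/n$. By (4),
$$\mathbb E|\hat\Delta-\Delta_h|\le C\big(\sqrt{\gamma\Delta_h}+\gamma\big).$$
Finally,
$$\Big|\sqrt{\hat\Delta_+}-\sqrt{\Delta_h}\Big|\le\min\Big(\frac{|\hat\Delta-\Delta_h|}{\sqrt{\Delta_h}},\ |\hat\Delta-\Delta_h|^{1/2}\Big).$$
Use the first bound if $\Delta_h\ge\gamma$ and the second otherwise. In both cases, the expectation is at most $C\sqrt\gamma$. ∎
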